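# Colliding Fronts and the Birth of Vortices in Kac's Model

Claude

*Autonomous unpublished manuscript*

We study the gradient flow of the Kac free energy of the planar rotator, for a ferromagnetic kernel of finite range, in a domain of $\mathbf Z^2$ of size $L\to\infty$ with boundary data bounded away from zero. We ask where vortices are created. For $\beta>2$, each point inherits the directions of the sources whose fronts reach it first. Vortices can form only where the convex hull of these directions contains the origin, and their net degree is obtained by joining the directions along shortest arcs. We prove this form of Kibble's geodesic rule from the arrival of the fronts up to times $o(L^2/\log L)$. For zero initial data and continuous boundary directions on a convex domain, the vortices lie on the medial axis. For rectangles, with a square-symmetric kernel and uniformly winding boundary data, we compute their positions and net degrees, and find the patterns observed numerically by El Bouanani and Rouleux. For $\beta<2$, in convex domains, the same rule describes the minimizer of the free energy.

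**KEY WORDS:** Kac's model, gradient flow, vortex, pulled front, medial axis, geodesic rule

## INTRODUCTION

The magnetization of a planar rotator with Kac interaction is described by a non local free energy. For $\beta>2$ its homogeneous minimizers form a circle $|m|=m_\beta$, and a boundary condition of degree $d$ forces vortices. El Bouanani and Rouleux$^{(4)}$ computed them by running the gradient flow from $m=0$. In a square they found vortices on the diagonals, in a pattern governed by $d$ modulo 4. For $d=3$, for instance, four vortices surround an antivortex. In a rectangle twice as long as wide, the vortices sit on the long median, and others appear near the corners once $d\ge4$. They related these pictures to the symmetry of the box and to the repulsion between vortices.

We ask whether the place and the degree of the vortices can be read off the data. They can, and the rule involves neither symmetry nor repulsion. The state $m=0$ is unstable, so the boundary emits fronts. Each front carries the direction of the boundary point it comes from, and vortices are created where fronts with incompatible directions collide.

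The idea that colliding domains join their phases along the shortest arc, and thereby trap defects, is due to Kibble.$^{(10)}$ This *geodesic rule* underlies the usual estimates of defect densities.$^{(15)}$ It has been tested numerically,$^{(9,13)}$ and argued for under assumptions on how the domains merge.$^{(17)}$ We know of no derivation from a nonlinear evolution equation.

The rigorous theory of vortex motion for the Ginzburg-Landau heat flow$^{(1)}$ requires an energy of order $\log L$, whereas here the initial energy is of order $L^2$. The closest result is that of Kowalczyk and Lamy.$^{(11)}$ They allow large energy, but start from data with finitely many nondegenerate zeros, and show that these zeros become the vortices. In our problem the initial condition may vanish identically, and the dynamics must select the zeros. For the Kac functional, the analysis in Ref. 5 concerns radial solutions. The location of scalar fronts is classical,$^{(6,16)}$ but it rests on a comparison principle which the vector equation lacks.

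In Sec. 1 we recall the model and prove three comparison estimates. In Sec. 2 we attach to the data an arrival time $T(x)$ and a set $N(x)$ of directions which arrive first, and we describe the solution just behind the front. We assume that the boundary data are bounded away from zero and that the rescaled data have a limit, which is always true along a subsequence.

In Sec. 3 we show that an ordered region of size $R$ resists invasion for a time $R^2/\log R$, whatever happens around it.

In Sec. 4 we prove the geodesic rule (Theorem 4.1 and Corollary 4.2). For $\beta>2$, behind the fronts and up to times $o(L^2/\log L)$, vortices concentrate on $\{x:0\in\operatorname{conv}N(x)\}$, with net degrees determined by $N$. We then treat rectangles, and recover Kibble's probability $1/4$ for three colliding seeds.

In Sec. 5 we prove the same rule for the minimizer when $\beta<2$, for convex domains and continuous boundary directions.

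We determine the net degree of each cluster of vortices, not the number of zeros in it. For $\beta>2$ we make no claim about the limit $t\to\infty$ at fixed $L$.

## 1. THE FREE ENERGY AND ITS GRADIENT FLOW

Let $J\ge0$ be an even, finitely supported function on $\mathbf Z^2$, of total mass 1, and positive at the four neighbours of the origin. The kernels of Ref. 4 are of this type. Put $Z=\operatorname{supp}J\cup\{0\}$, and $D^+=D+Z$ for $D\subset\mathbf Z^2$. Magnetizations take values in the closed unit disc of $\mathbf C$, whose real scalar product is $\langle\cdot,\cdot\rangle$. Constants may depend on $J$ and $\beta$.

The ratio of Bessel functions $f=I_1/I_0$ is odd and analytic, with $f'>0$, $f'(0)=1/2$ and $f(\infty)=1$. It is strictly concave on $[0,\infty)$. Set
$$\Phi(h)=a(|h|)\,h,\qquad a(\rho)=f(\beta\rho)/\rho .$$
Then $a$ decreases on $[0,\infty)$, and $\Phi$ is a smooth diffeomorphism of $\mathbf C$ onto the open unit disc which commutes with rotations. Its differential is symmetric, with eigenvalues in $(0,\beta/2]$.

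The excess mean field free energy is the radial function $W$ with $\nabla W(m)=\Phi^{-1}(m)-m$ and $\min W=0$. It diverges as $|m|\to1$. For $\beta>2$, let $m_\beta>0$ solve $a(m_\beta)=1$. By strict concavity $\kappa=\beta f'(\beta m_\beta)<1$, and the radial second derivative of $W$ at $m_\beta$ is $1/\kappa-1>0$. Hence, for every $\lambda<1$,
$$c\,(|m|-m_\beta)^2\le W(m)\le C\,(|m|-m_\beta)^2\qquad(|m|\le\lambda).\tag{1.1}$$

The free energy in a finite set $\Lambda$ is
$$\mathcal F=\frac14\sum_{x,y\in\Lambda}J(x-y)|m(x)-m(y)|^2+\frac12\sum_{x\in\Lambda,\,y\notin\Lambda}J(x-y)|m(x)-m(y)|^2+\sum_{x\in\Lambda}W(m(x)).$$
Its critical points are the stationary solutions of the flow of Ref. 4,
$$\dot m=-m+\Phi(J*m).\tag{1.2}$$
We shall also use the scalar equation and its linearization,
$$\dot v=-v+f(\beta J*v),\tag{1.3}$$
$$\dot v=-v+\tfrac\beta2J*v.\tag{1.4}$$

Both obey the comparison principle. Let $v$ be a subsolution and $u$ a supersolution in $D$, bounded on $D^+$ over bounded times. If $v\le u$ at $t=0$ and on $D^+\setminus D$, then $v\le u$ in $D$. Indeed $M(t)=\sup_{D^+}(v-u)_+$ satisfies $M(t)\le\frac\beta2\int_0^tM$.

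Define
$$H(k)=\frac\beta2\sum_zJ(z)e^{k\cdot z}-1,\qquad H^*(w)=\sup_{k\in\mathbf R^2}\big(k\cdot w-H(k)\big).$$
The function $H$ is even, smooth and superlinear, with positive definite Hessian, and so is $H^*$. Moreover $H\ge H(0)=\beta/2-1$. Our first estimate limits the influence of distant data.

**Lemma 1.1.** *Let $m,m'$ solve (1.2) in a finite set $D$. Suppose that $|m-m'|(b,t)\le\varepsilon_b$ for $b\in D$, $t=0$, and for $b\in D^+\setminus D$, $t\ge0$. Then, for any vectors $k_b$ with $H(k_b)\ge0$,*
$$|m-m'|(x,t)\le\sum_{b\in D^+}\varepsilon_b\,e^{tH(k_b)-k_b\cdot(x-b)}\qquad(x\in D).$$

**Proof:** Since $\Phi$ is $\beta/2$-Lipschitz, $|m-m'|$ is a subsolution of (1.4). The right side solves (1.4), and is at least $\varepsilon_b$ at the site $b$. ∎

For a closed arc $A\subset S^1$ of length less than $\pi$, the sector $S(A)=[0,\infty)A$ is a closed convex cone. The next lemma is a variant of Proposition 3.4 of Ref. 4.

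**Lemma 1.2.** *Let $A$ have length $2\alpha<\pi$ and midpoint $\nu$. Let $m$ solve (1.2) in $D$. Outside $D$, let it be independent of time and of modulus at least $c_0\in(0,1]$; if $D=\mathbf Z^2$, take $c_0=1$. Suppose that $m(\cdot,0)$ takes values in $S(A)$. Then so does $m$ at all times, and*
$$\langle\nu,m\rangle\ge c_0\,v\cos\alpha$$
*for every solution $v$ of (1.3) on $\mathbf Z^2$ with $0\le v(\cdot,0)\le|m(\cdot,0)|$.*

**Proof:** The Picard iterates of $m(t)=e^{-t}m(0)+\int_0^te^{s-t}\Phi(J*m(s))\,ds$ stay in $S(A)$, hence so does $m$. Thus $u=\langle\nu,m\rangle/\cos\alpha$ satisfies $u\ge|m|$. As $a$ decreases, we have in $D$
$$\dot u=-u+a(|J*m|)\,J*u\ge-u+f(\beta J*u).$$
By concavity $c_0v$ is a subsolution of (1.3). It lies below $u$ at $t=0$, and also outside $D$ because $v\le1$. ∎

Let $G_t$ solve (1.4) with $G_0=\mathbf 1_{\{0\}}$. Then $G_t(z)=e^{tH(0)}\mathbf P(X_t=z)$, where the random walk $X$ jumps by $z$ at rate $\beta J(z)/2$.

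**Lemma 1.3.** *(i) For every $M\ge1$ there is $\eta_M\in(0,1]$ such that each solution $0\le v\le1$ of (1.3) on $\mathbf Z^2$ satisfies*
$$v(b+z,t+t')\ge\tfrac12G_{t'}(z)\min\big(v(b,t),\eta_M\big)\qquad(|z|\le M,\ 1\le t'\le M).$$
*(ii) For $w\in\mathbf R^2$ and $\varepsilon>0$ there are $t_1\ge1$ and $z_1\in\mathbf Z^2$ with*
$$|z_1-t_1w|\le\varepsilon t_1,\qquad\tfrac12G_{t_1}(z_1)\ge e^{-t_1(H^*(w)+\varepsilon)}.$$

**Proof:** (i) Choose $\beta'<\beta$ so close to $\beta$ that the corresponding kernel $G'$ satisfies $G'\ge G/2$ in the stated range. We have $f(\beta h)\ge\beta'h/2$ on some interval $[0,h_0]$ with $h_0\le1$. For $\eta\le\eta_M=h_0e^{-\beta M}$, the function $\eta G'$ is therefore a subsolution of (1.3) up to time $M$. Compare its translate with $v$.

(ii) Cramér's theorem (Ref. 3, Theorem 2.2.30) gives, along integer times,
$$\liminf t^{-1}\log\mathbf P(|X_t-tw|<\varepsilon t)\ge-H^*(w)-H(0).$$
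This ball contains $O(t^2)$ sites. Take $t_1$ large, and let $z_1$ be the most probable of them. ∎

## 2. SOURCES AND FRONTS

In Secs. 2–4 we assume $\beta>2$. Let $\Omega\subset\mathbf R^2$ be bounded and open, and let $\Lambda_L=\mathbf Z^2\cap L\Omega$. Given $m^0_L$ on $\mathbf Z^2$, let $m_L$ solve (1.2) in $\Lambda_L$, with $m_L=m_L^0$ at $t=0$ and outside $\Lambda_L$.

We regard each site where $m_L^0\neq0$ as a source, and record its position, its weakness and its direction:
$$K_L=\Big\{\Big(\frac bL,\ -\frac1L\log|m_L^0(b)|,\ \frac{m_L^0(b)}{|m_L^0(b)|}\Big):\ b\in\mathbf Z^2,\ m_L^0(b)\ne0\Big\}.$$
Our hypotheses are the following.

**(H1)** $|m_L^0|\ge c_0>0$ outside $\Lambda_L$, with $c_0$ independent of $L$.

**(H2)** $K_L$ converges to a closed set $K\subset\mathbf R^2\times[0,\infty)\times S^1$. That is, every point of $K$ is a limit of points of $K_L$, and every accumulation point of points of $K_L$, as $L\to\infty$, lies in $K$.

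This is Kuratowski convergence, so (H2) always holds along a subsequence. By (H1), $K$ is not empty.

The time needed by a source of weakness $s\ge0$ to cover a displacement $z$ is
$$\tau(z,s)=\max_{k\in\mathbf R^2}\frac{k\cdot z+s}{H(k)}.$$
Since $H$ is positive and superlinear, the maximum is attained, and $\tau$ is positively homogeneous and Lipschitz. Taking $k=0$ and $k=z/|z|$ shows that $\tau(z,s)\ge c(|z|+s)$. We define
$$T(x)=\min_{(y,s,\nu)\in K}\tau(x-y,s),$$
$$N(x)=\{\nu:\ (y,s,\nu)\in K\text{ attains this minimum for some }y,s\},$$
$$V=\{x\in\Omega:\ 0\in\operatorname{conv}N(x)\}.$$

The function $T$ is Lipschitz, the sets $N(x)$ are compact and nonempty, and $N$ has a closed graph. Hence $V$ is closed in $\Omega$. For $x\in\Omega\setminus V$, the set $N(x)$ lies in an open half circle, and we denote by $A(x)$ the shortest arc containing it.

We first check that the scalar front arrives on time.

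**Lemma 2.1.** *Let $t>\tau(z,s)$. There are $\eta,r>0$ such that, for large $L$, every solution $0\le v\le1$ of (1.3) on $\mathbf Z^2$ with $v(b,0)\ge e^{-(s+r)L}$ satisfies*
$$v(x,tL)\ge\eta\qquad\text{whenever }|x-b-Lz|\le rL.$$

**Proof:** By the local limit theorem,$^{(12)}$ $\mathbf P(X_{t'}=e)\ge c/t'$ for $|e|\le1$ and $t'\ge1$. Since $H(0)>0$, there is $t_2\ge1$ with $G_{t'}(e)\ge2$ for $|e|\le1$ and $t'\ge t_2$.

Fix $\bar t\in(\tau(z,s),t)$, and put $w=z/\bar t$ and $3\sigma=(\bar t-\tau(z,s))H(0)$. The inequality $k\cdot z+s\le\tau(z,s)H(k)$ gives $\bar tH^*(w)\le-s-3\sigma$. Choose positive $\varepsilon\le\sigma/\bar t$ and $r\le\sigma$ with
$$2(r+\varepsilon\bar t)\,t_2<t-\bar t.\tag{2.1}$$
Take $t_1,z_1$ from Lemma 1.3(ii), so that
$$q=\tfrac12G_{t_1}(z_1)\ge e^{t_1(s+2\sigma)/\bar t}>1.$$
Let $\eta=\eta_M$, with $M=\max(t_1,|z_1|,2t_2)$. By Lemma 1.3(i) and induction,
$$v(b+nz_1,nt_1)\ge\min\big(\eta,\ q^nv(b,0)\big).$$
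For $n=\lfloor\bar tL/t_1\rfloor$ and $L$ large, the right side equals $\eta$.

The site $x$ can be reached from $b+nz_1$ in at most $2(r+\varepsilon\bar t)L+O(1)$ lattice steps. Divide the remaining time $tL-nt_1$ into $\lfloor(tL-nt_1)/t_2\rfloor$ equal intervals. Their lengths lie in $[t_2,2t_2]$, and by (2.1) they outnumber the steps. On each interval, Lemma 1.3(i) carries the bound $v\ge\eta$ to the same site and to its neighbours. ∎

Just behind the front, a point has felt only the earliest sources. If their directions lie in a sector, the scalar estimates apply.

**Proposition 2.2.** *Let $x\in\Omega\setminus V$, and let $A$ be a closed arc of length less than $\pi$ whose interior contains $A(x)$. For every small enough $\delta>0$ there are $\eta,r>0$ such that, for large $L$, with $t_0=(T(x)+\delta)L$,*
$$m_L(x',t_0)\in S(A),\qquad|m_L(x',t_0)|\ge\eta\qquad\text{whenever }|x'-Lx|\le rL.$$

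**Proof:** Choose a closed arc $A'$ inside the interior of $A$, whose interior contains $A(x)$. There is $\delta_0>0$ such that, for large $L$,
$$(y,s,\nu)\in K_L,\quad\nu\notin A'\quad\Longrightarrow\quad\tau(x-y,s)\ge T(x)+3\delta_0.\tag{2.2}$$
Otherwise, coercivity of $\tau$ and (H2) would give an element of $N(x)$ outside the interior of $A'$.

Rotate every nonzero value $m_L^0(b)$ whose direction is not in $A'$ to the midpoint of $A'$, keeping its modulus. Let $m_L'$ be the solution with these data.

Apply Lemma 1.1, with $\varepsilon_b=2|m_L^0(b)|=2e^{-Ls_b}$ at the rotated sites and $\varepsilon_b=0$ elsewhere. Choose $k_b$ to attain the maximum in $\tau_b=\tau(x'-b,Ls_b)$. This gives
$$|m_L-m_L'|(x',t)\le2\sum_{b\in\Lambda_L^+\text{ rotated}}e^{H(k_b)(t-\tau_b)}.\tag{2.3}$$
For $r$ small, (2.2) implies $\tau_b\ge(T(x)+2\delta_0)L$. If $\delta\le\delta_0$, the right side at $t=t_0$ is therefore $O(L^2e^{-H(0)\delta_0L})$.

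By (H2), some sources in $K_L$ converge to a minimizer in the definition of $T(x)$. Apply Lemma 2.1 at these sites, with $v(\cdot,0)=|m_L^0|$, and then Lemma 1.2. After decreasing $r$, we find that $m_L'(x',t_0)$ lies in $S(A')$ and has modulus bounded below, uniformly in $x'$ and $L$. Together with (2.3), this proves the claim. ∎

## 3. STABILITY OF ORDERED REGIONS

Lemma 1.1 lets disturbances travel at the speed of the front, so the preceding argument stops soon after the front has passed. To continue, we show that an ordered region relaxes, and that disturbances then enter it only diffusively.

Fix $\eta>0$ and a closed arc $A$ of length $2\alpha<\pi$. In this section $\hat m$ is a solution of (1.2) on all of $\mathbf Z^2$ with
$$\hat m(\cdot,0)\in S(A),\qquad\eta\le|\hat m(\cdot,0)|\le1.\tag{3.1}$$
Constants may depend on $\alpha$ and $\eta$, but not on $\hat m$. The use of positive supersolutions below is modelled on the theory of harmonic maps into a hemisphere.$^{(8)}$

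Let $P_t=e^{t(J*\,-1)}$. For bounded $u$,
$$|P_tu(x+z)-P_tu(x)|\le C|z|\,t^{-1/2}\|u\|_\infty.\tag{3.2}$$
This estimate is classical for the simple random walk.$^{(12)}$ It holds for $P_t$ because the walk with rates $J$ is the sum of a simple random walk and an independent walk.

**Proposition 3.1.** *For all $x\in\mathbf Z^2$, $z\in Z$ and $t>0$,*
$$\big||\hat m(x,t)|-m_\beta\big|+|\hat m(x+z,t)-\hat m(x,t)|\le Ct^{-1/2}.\tag{3.3}$$

**Proof:** Rotate so that the midpoint of $A$ is 1. Let $v_-(t)$ and $v_+(t)$ be the spatially constant solutions of (1.3) starting from $\eta$ and from 1. Both tend to $m_\beta$. By Lemma 1.2, and because $|\hat m|$ is a subsolution of (1.3),
$$v_-(t)\cos\alpha\le\operatorname{Re}\hat m\le|\hat m|\le v_+(t).$$

*Step 1. The left side of (3.3) tends to zero, uniformly in $x$ and $\hat m$.* If not, a subsequence of space-time translates converges locally to a solution $m$ on $\mathbf Z^2\times\mathbf R$ which is not a constant of modulus $m_\beta$. This solution takes values in $S(A)$ and satisfies $m_\beta\cos\alpha\le\operatorname{Re}m\le|m|\le m_\beta$.

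Choose $s_n\to\infty$ such that $P_{s_n}m(\cdot,-s_n)(0)$ converges, say to $\mu$. Then $\operatorname{Re}\mu>0$. By (3.2), which also bounds the time derivative of $P_tu$, we have $P_{t+s_n}m(\cdot,-s_n)(x)\to\mu$ for all $x$ and $t$.

Suppose that $\nu\in S^1$ is such that $u=\langle\nu,m\rangle\ge0$ everywhere. Since $a(|J*m|)\ge a(m_\beta)=1$, we have $\dot u\ge J*u-u$. Integrating from time $-s_n$ and letting $n\to\infty$ gives
$$\inf u\ge\langle\nu,\mu\rangle\ge0.$$
Let $\theta_+=\sup\arg m$, and apply this to $u=|m|\sin(\theta_+-\arg m)$, which corresponds to $\nu=-ie^{i\theta_+}$. Here $\inf u=0$, so $\arg\mu=\theta_+$. In the same way $\arg\mu=\inf\arg m$.

Thus $\arg m$ is constant, and $|m|$ solves (1.3). Comparison with constant solutions started at arbitrarily early times gives $|m|=m_\beta$, a contradiction.

*Step 2. The rate.* Write $\hat m=(m_\beta+\rho)e^{i\theta}$ with $|\theta|\le\alpha$, and set
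$$\omega_1(t)=\sup_{x,\ z\in Z}|\theta(x+z,t)-\theta(x,t)|,\qquad\omega_2(t)=\sup_x|\rho(x,t)|.$$
Suppose that, for some small $\varepsilon$,
$$\omega_1\le\varepsilon,\qquad\omega_2\le\varepsilon^{3/2}\qquad\text{on }[t',\infty).\tag{3.4}$$
On this interval $Y=e^{-i\theta}J*\hat m$ satisfies
$$\operatorname{Re}Y=m_\beta+J*\rho+O(\varepsilon^2),\qquad\operatorname{Im}Y=m_\beta(J*\theta-\theta)+O(\varepsilon^{5/2}),$$
and $|Y|=\operatorname{Re}Y+O(\varepsilon^2)$. The radial and angular parts of (1.2) become
$$\dot\rho=-\rho+\kappa J*\rho+O(\varepsilon^2),\qquad\dot\theta=J*\theta-\theta+O(\varepsilon^{5/2}).$$

Let $\Delta=M\varepsilon^{-2}$ and $t\ge t'+\Delta$. Duhamel's formula on $[t-\Delta,t]$, together with (3.2), gives
$$\omega_1(t)\le CM^{-1/2}\varepsilon+CM^{1/2}\varepsilon^{3/2},\qquad\omega_2(t)\le e^{-(1-\kappa)\Delta}+C\varepsilon^2.$$
Fix $M$ large, and then $\varepsilon_0$ small. For $\varepsilon\le\varepsilon_0$, it follows that (3.4) holds with $\varepsilon/2$ and $t'+M\varepsilon^{-2}$ in place of $\varepsilon$ and $t'$.

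Step 1 gives (3.4) for $\varepsilon_0$ and some fixed $t'$. By induction, (3.4) holds for $\varepsilon=2^{-n}\varepsilon_0$ from time $t'+M\varepsilon^{-2}$ on. This implies (3.3). ∎

We now allow arbitrary behaviour, vortices included, outside a ball. We divide by the reference solution, a device used by Mironescu$^{(14)}$ for the Ginzburg-Landau equation, and estimate a localized free energy of the quotient, in the spirit of Ref. 7. Write $B_R=\{x\in\mathbf Z^2:|x|\le R\}$.

**Proposition 3.2.** *There are $c,R_0>0$ with the following property. If $R\ge R_0$, and $m$ solves (1.2) in $B_{3R}$ and agrees there with $\hat m$ at time 0, then*
$$|m-\hat m|\le1/R\qquad\text{on }B_R\times[0,\,cR^2/\log R].$$

**Proof:** Put $\psi=\hat m/m_\beta$ and $w=m/\psi$, and fix $\lambda\in(f(\beta),1)$. In $B_{3R}$ we have $|m|\le f(\beta)+e^{-t}$. By Proposition 3.1 there is a fixed $t_*\ge1$ such that $|\psi|\ge1/2$ and $|w|\le\lambda$ in $B_{3R}$ for $t\ge t_*$. Lemma 1.1, with $k_b$ the unit vector along $x-b$, gives for large $R$
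$$|m-\hat m|\le e^{-R/2}\qquad\text{on }B_{2R}^+\times[0,t_*].\tag{3.5}$$
From now on $t\ge t_*$ and $x\in B_{2R}^+$. The free energy density of $w$ is
$$e(x)=\frac14\sum_zJ(z)|w(x+z)-w(x)|^2+W(w(x))\le C.$$

*Step 1. The equation for $w$.* For $z\in Z$, put $w_z=w(x+z)$ and $p_z=\psi(x+z)\overline{\psi(x)}/|\psi(x)|$. By (3.3), $|p_z-1|\le Ct^{-1/2}$. Since $\Phi$ commutes with rotations,
$$\dot w(x)=\mathcal G(p,w):=\frac1{p_0}\Big[\Phi\Big(\sum_zJ(z)p_zw_z\Big)-\frac{w_0}{m_\beta}\,\Phi\Big(m_\beta\sum_zJ(z)p_z\Big)\Big].$$
The function $\mathcal G$ is smooth for $p_0\ge1/2$. For every $p$, it vanishes when $(w_z)$ is a constant $w^*$ of modulus $m_\beta$. By (1.1), such a constant can be found with $\max_z|w_z-w^*|\le C\sqrt{e(x)}$.

Write $\dot w=F+Q$, where
$$F=\mathcal G(1,w)=\Phi(J*w)-w,$$
$$Q=\mathcal G(p,w)-\mathcal G(1,w)-\mathcal G(p,w^*)+\mathcal G(1,w^*).$$
Bounding the first derivatives and the mixed second derivatives of $\mathcal G$, we obtain
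$$|F|\le C\sqrt e,\qquad|Q|\le Ct^{-1/2}\sqrt e.\tag{3.6}$$
Both $w$ and $\Phi(J*w)$ lie in the disc of radius $\lambda$. There the differential of $\Phi^{-1}$ is symmetric, bounded, and at least $2/\beta$. Hence $U=\Phi^{-1}(w)-J*w$ satisfies
$$\langle F,U\rangle\le-\tfrac2\beta|F|^2,\qquad|U|\le C|F|.\tag{3.7}$$

*Step 2. The localized free energy.* Let $\ell=R/(M\log R)$, where $M\ge1$ will be fixed below and $R$ is so large that $\ell\ge1$. Define
$$\zeta(x)=\big(e^{-(|x|-R)_+/\ell}-R^{-M}\big)_+,\qquad E=\sum_x\zeta(x)^2e(x).$$
The weight $\zeta$ is supported in $B_{2R}$, and is at least $1/2$ on $B_R$. Its increment $\zeta'(x)=\max_{z\in Z}|\zeta(x+z)-\zeta(x)|$ is supported in $B_{2R}^+$ and satisfies $\zeta'\le C\ell^{-1}(\zeta+R^{-M})$.

By the symmetry of $J$,
$$\dot E=\sum_x\zeta^2\langle\dot w,U\rangle+\frac12\sum_{x,y}J(x-y)\big(\zeta(y)^2-\zeta(x)^2\big)\langle\dot w(x),w(x)-w(y)\rangle.$$
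In the second sum, $|\zeta(y)^2-\zeta(x)^2|\le2\zeta(x)\zeta'(x)+\zeta'(x)^2$. Using (3.6) and (3.7), we find
$$\dot E\le\sum_x\Big[-\tfrac2\beta\zeta^2|F|^2+C\zeta^2|F||Q|+C\zeta\zeta'(|F|+|Q|)\sqrt e+C\zeta'^2e\Big].$$
Young's inequality absorbs the terms containing $F$, and leaves
$$\dot E\le C\sum_x\big(\zeta^2|Q|^2+\zeta'^2e\big)\le C_1(t^{-1}+\ell^{-2})E+C_1R^{2-2M},$$
where $C_1$ depends on neither $M$ nor $R$.

For $t\le\ell^2\log R=R^2/(M^2\log R)$ we have $\int_{t_*}^t(s^{-1}+\ell^{-2})\,ds\le3\log R$. By (3.5) and (1.1), $E(t_*)\le CR^2e^{-R}$. Gronwall's lemma gives
$$E(t)\le R^{3C_1}\big(CR^2e^{-R}+C_1R^{4-2M}\big).$$
Choose $2M=3C_1+13$. Then $E\le R^{-8}$ for large $R$, and by (3.6), $|\dot w|\le CR^{-4}$ on $B_R$. Integrating from $t_*$ and using (3.5), we get $|w-m_\beta|\le CR^{-2}$ on $B_R$. Finally, $m-\hat m=\psi\,(w-m_\beta)$. ∎

## 4. POSITION AND DEGREE OF THE VORTICES

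### 4.1. The Geodesic Rule

**Theorem 4.1.** *Assume $\beta>2$, (H1) and (H2). Let $x\in\Omega$, and let $x_L\in\mathbf Z^2$ satisfy $x_L/L\to x$.*

*(i) If $\limsup t_L/L<T(x)$, then $m_L(x_L,t_L)\to0$.*

*(ii) If $x\notin V$, $\liminf t_L/L>T(x)$ and $t_L=o(L^2/\log L)$, then*
$$\operatorname{dist}\big(m_L(x_L,t_L),\ m_\beta A(x)\big)\to0.$$
*In particular, $m_L(x_L,t_L)\to m_\beta\nu$ if $N(x)=\{\nu\}$.*

**Proof:** (i) Compare $m_L$ with the zero solution, as in (2.3). By (H2), all the times $\tau_b$ are at least $(T(x)-o(1))L$, so the sum is exponentially small.

(ii) Take $A,\delta,\eta,r,t_0$ as in Proposition 2.2, with $T(x)+\delta<\liminf t_L/L$ and $r<\operatorname{dist}(x,\partial\Omega)$. Let $R=rL/4$. Define $\hat m(\cdot,0)$ to be $m_L(\cdot,t_0)$ on $x_L+B_{3R}$, and the midpoint of $A$ elsewhere. Then (3.1) holds, and Proposition 3.2 gives, for large $L$,
$$|m_L(x_L,t_L)-\hat m(x_L,t_L-t_0)|\le1/R.$$
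The value of $\hat m$ here lies in $S(A)$ by Lemma 1.2, and its modulus tends to $m_\beta$ by Proposition 3.1. Now let $A$ shrink to $A(x)$. ∎

We extend $m_L$ to $\mathbf R^2$ by bilinear interpolation, and call its zeros *vortices*. Along a lattice loop, the degree of the interpolated field is the sum of the angle increments divided by $2\pi$, as in Ref. 4.

There is a continuous field $n:\Omega\setminus V\to S^1$ with
$$\langle n(x),\nu\rangle>0\qquad\text{for all }\nu\in N(x).\tag{4.1}$$
Indeed, a constant field works near each point because $N$ has a closed graph. We combine these fields by a partition of unity and normalize. Any two fields satisfying (4.1) are homotopic. If $x$ is not an accumulation point of $V$, its *index* is the degree of $n$ on a small circle around $x$.

**Corollary 4.2.** *Assume $\beta>2$, (H1) and (H2). Let $\Gamma\subset\Omega\setminus V$ be compact, and suppose that $\liminf t_L/L>\max_\Gamma T$ and $t_L=o(L^2/\log L)$. For large $L$, the field $m_L(L\,\cdot,t_L)$ has no zero on $\Gamma$, and has the same degree as $n$ along every closed curve in $\Gamma$. In particular, the net degree of the vortices near an isolated point of $V$ is the index of that point.*

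**Proof:** It suffices to show that $\langle n(x),m_L(Lx,t_L)\rangle>0$ on $\Gamma$ for large $L$. Otherwise, along a subsequence, there are points $x^L\to x\in\Gamma$ and corners $x_L$ of the cells containing $Lx^L$ with $\langle n(x^L),m_L(x_L,t_L)\rangle\le0$. This contradicts Theorem 4.1(ii), since $\langle n(x),\cdot\rangle>0$ on the compact arc $A(x)$. ∎

### 4.2. Zero Initial Condition

Let $\Omega$ be convex and $m_L^0=0$ in $\Lambda_L$. Assume (H1), and let the direction of $m_L^0(b)$ be $g(b/L)+o(1)$, uniformly in $b\notin\Lambda_L$, for a continuous $g:\mathbf R^2\setminus\Omega\to S^1$. Then (H2) holds with $K=\{(y,0,g(y)):y\notin\Omega\}$.

The function $\|z\|=\tau(z,0)$ is a norm. Its unit ball $\{H^*\le0\}$ is smooth and strictly convex. The time $T(x)$ is the distance from $x$ to $\partial\Omega$ in this norm. Call the nearest boundary points the *feet* of $x$, so that $N(x)$ is their image under $g$.

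Hence $V$ is contained in the *medial axis*, the set of points with at least two feet. A point with exactly two feet belongs to $V$ if and only if the boundary spins at its feet are opposite.

For $y\ge0$, let $[y]$ be the integer nearest to $y$, with ties rounded down.

**Proposition 4.3.** *Let $J$ have the symmetries of the square. Let $\Omega=(-\ell_1,\ell_1)\times(-\ell_2,\ell_2)$ with $\ell_1\ge\ell_2$, and let $g$ make $d\ge1$ turns at constant speed along $\partial\Omega$. Put $p=\ell_1+\ell_2$ and $\vartheta=d\ell_2/(2p)$. Then $V$ consists of the following points, where $j\ge0$ is an integer:*

*(a) on each of the four corner bisectors, the $[\vartheta]$ points at Euclidean distance $(2j+1)p/d<\ell_2$ from the two adjacent sides;*

*(b) the points $(x_1,0)$ with $x_1=(d-1-2j)p/d$ and $|x_1|<\ell_1-\ell_2$;*

*(c) possibly the junctions $(\pm(\ell_1-\ell_2),0)$.*

*The points (a) and (b) have index $+1$. If $\ell_1>\ell_2$, each junction has index $d-2[\vartheta]-[d-2\vartheta]$. If $\ell_1=\ell_2$, the centre has index $d-4[d/4]$.*

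**Proof:** The norm is strictly convex and has the symmetries of the square. The feet of a point are therefore its orthogonal projections on the nearest sides. So the medial axis consists of the corner bisectors, up to the junctions, and of the segment between the junctions.

At distance $h$ from two adjacent sides, $g$ makes $dh/(2p)$ turns between the two feet. At $(x_1,0)$, it makes $d(p-x_1)/(2p)$ turns from the lower foot to the upper one. The spins are opposite exactly when this number lies in $\frac12+\mathbf Z$. This gives the list.

Now let $x$ be on the medial axis. Its feet cut $\partial\Omega$ into arcs, on which $g$ makes $y_1,\dots,y_k$ turns, with $\sum y_i=d$. One branch of the medial axis leaves $x$ between each pair of consecutive feet, and the corresponding arc shrinks along this branch.

Go counterclockwise around a small circle centred at $x$. The phase of $g$ at the foot varies continuously between the branches. At the $i$-th branch it jumps by $y_i'$ turns, with $y_i'$ slightly less than $y_i$. The total change, jumps included, is $d$ turns.

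Replace each jump by a passage along the shorter arc, that is, by $y_i'-[y_i]$ turns. The resulting loop has positive scalar product with $n$, hence the same degree. The index of $x$ is therefore
$$d-\sum_i[y_i].\tag{4.2}$$
At the points (a) and (b), $(y_1,y_2)=(j+\frac12,\ d-j-\frac12)$, and (4.2) equals 1. At a junction the $y_i$ are $\vartheta,\vartheta,d-2\vartheta$. At the centre of a square they all equal $d/4$. ∎

For a square we obtain:

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| points of index $+1$ on the diagonals, off the centre | 0 | 0 | 4 | 4 | 4 | 4 | 8 |
| index of the centre | 1 | 2 | −1 | 0 | 1 | 2 | −1 |

These are the patterns described in Sec. 4.2 of Ref. 4. For $\ell_1=2\ell_2$ we have $\vartheta=d/6$, so vortices appear on the corner bisectors exactly when $d\ge4$, which is the threshold reported there.

Antivortices imposed by the symmetry of a square are known in mesoscopic superconductors.$^{(2)}$ Here they also occur away from any centre of symmetry: for $\ell_1=2\ell_2$ and $d=4$, both junctions have index $-1$.

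### 4.3. Three Seeds

Add to the zero initial condition three unit vectors $\nu_1,\nu_2,\nu_3$, no two of them opposite. Place them at the sites nearest to $Ly_1,Ly_2,Ly_3$, for distinct points $y_i\in\Omega$. Let $x$ be at the same $\|\cdot\|$-distance from the three $y_i$, and farther from $\partial\Omega$.

The gradients of $\|\cdot-y_i\|$ at $x$ are three distinct points on the boundary of the dual ball. That ball is strictly convex, so they are not collinear. By the inverse function theorem, the three Voronoi cells meet at $x$ like three sectors.

As in the proof of Proposition 4.3, $n$ is homotopic on a small circle around $x$ to the loop which joins the $\nu_i$ by shorter arcs. The index of $x$ is thus $\pm1$ if the origin lies in the triangle $\nu_1\nu_2\nu_3$, and 0 otherwise.

For independent uniform directions, the first case has probability $1/4$. By Corollary 4.2 and dominated convergence, the probability that the collision leaves a nonzero net degree near $x$, at the times allowed there, tends to $1/4$. This is the value used in the physics literature.$^{(13)}$

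## 5. THE MINIMIZER AT HIGH TEMPERATURE

Let now $0<\beta<2$. Then $\Phi$ is a contraction, so (1.2) has a unique stationary solution $m_L$ with given boundary data. It attracts the flow, and it is the minimizer of $\mathcal F$. It is exponentially small in the bulk, but it still has a direction.

Take $\Omega$ and the boundary data as in Sec. 4.2. Define the distance $T$ to the boundary, the feet, and $N,V,A(x),n$ as there, but with the norm
$$\xi(z)=\max\{k\cdot z:\ H(k)\le0\}.$$
Since $H(0)<0$, the set $\{H\le0\}$ is a smooth convex body, so $\xi$ is strictly convex.

**Theorem 5.1.** *Let $0<\beta<2$, with $\Omega$ convex and boundary data as in Sec. 4.2. If $x\in\Omega\setminus V$ and $x_L/L\to x$, then*
$$\frac1L\log|m_L(x_L)|\to-T(x),\qquad\operatorname{dist}\Big(\frac{m_L(x_L)}{|m_L(x_L)|},\,A(x)\Big)\to0.$$
*Consequently the conclusion of Corollary 4.2 holds for the minimizer, on every compact $\Gamma\subset\Omega\setminus V$. Under the assumptions of Proposition 4.3, the set $V$ and its indices are those listed there.*

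**Proof:** Let $m_L'$ be the minimizer for other boundary data. Apply Lemma 1.1 to the two flows started from zero, choosing $k_b$ with $H(k_b)=0$ and $k_b\cdot(x_L-b)=\xi(x_L-b)$. Letting $t\to\infty$ gives
$$|m_L-m_L'|(x_L)\le\sum_{b\in\Lambda_L^+\setminus\Lambda_L}|m_L(b)-m_L'(b)|\,e^{-\xi(x_L-b)}.\tag{5.1}$$
With $m_L'=0$, this yields $|m_L(x_L)|\le e^{-(T(x)-o(1))L}$.

Next, let $A'$ be a closed arc of length $2\alpha<\pi$ whose interior contains $A(x)$. Rotate the boundary data into $S(A')$ as in Proposition 2.2, and let $m_L'$ be the corresponding minimizer. The argument for (2.2), together with (5.1), gives $\delta_0>0$ such that for large $L$
$$|m_L-m_L'|(x_L)\le e^{-(T(x)+\delta_0)L}.\tag{5.2}$$

It remains to bound $m_L'(x_L)$ from below. As a limit of the flow, $m_L'$ takes values in $S(A')$. Let $y$ be a foot of $x$, and choose $b=b_L\notin\Lambda_L$ with $b/L\to y$. Let $v$ solve (1.3) with $v(\cdot,0)=c_0\mathbf 1_{\{b\}}$. Lemma 1.2, applied to the stationary solution, gives
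$$|m_L'(x_L)|\ge c_0\cos\alpha\ \sup_tv(x_L,t).$$

Put $z=x-y$. The maximizer $k$ in $\xi(z)$ satisfies $H(k)=0$ and $z=\bar t\,\nabla H(k)$ for some $\bar t>0$. Hence $w=z/\bar t$ satisfies $\bar tH^*(w)=k\cdot z=T(x)$.

Take $t_1,z_1$ from Lemma 1.3(ii). Apply Lemma 1.3(i) along $\lfloor\bar tL/t_1\rfloor$ steps $z_1$ of duration $t_1$, and then along at most $3\varepsilon\bar tL$ lattice steps of duration 1, ending at $x_L$. Each step of the first kind costs a factor $e^{-t_1(H^*(w)+\varepsilon)}$. Each step of the second kind costs a factor independent of $\varepsilon$. Thus, for large $L$,
$$|m_L'(x_L)|\ge e^{-(T(x)+C\varepsilon)L}.$$

For small $\varepsilon$, the error (5.2) is negligible against this bound. Letting $\varepsilon\to0$ and shrinking $A'$ proves the two limits. The proof of Corollary 4.2 uses only the direction of $m_L$, and that of Proposition 4.3 uses only the symmetry and strict convexity of the norm. Both therefore apply. ∎

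In rectangles, the pattern created by the quench below the critical temperature is thus also the equilibrium pattern above it.
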